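\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\med}{\operatorname{median}}
\newcommand{\bone}{\bm{1}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\HCAL}{\widehat H_{\mathrm{CAL}}}

\title{One Interval Suffices: A Short Proof of the Limit Theorem\\
for the Calibrated Wavelet Estimator of the Hurst Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

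\begin{document}
\maketitle

\begin{abstract}
The calibrated wavelet estimator of the Hurst exponent solves a scalar equation
that compares an observed logscale diagram with its finite-sample mean. Lakmini
and Vidakovic proved that this equation has exactly one root with probability
tending to one, and that the root is consistent and asymptotically linear. We
give a shorter proof under the same assumptions. The points at which the
noise-free estimating function is small determine a nonrandom, shrinking
interval that captures every root. One estimate of the derivative on this
interval then gives all the conclusions, and also the expansion of the one-step
update. No fixed neighborhood, subsequence argument or fixed-point theorem is
needed. We also prove asymptotic normality of the Log-Energy with Adaptive Floor
(LEAF) ordinate without a uniform law of large numbers and without the Bahadur
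representation.
\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================

The Hurst exponent $H$ of fractional Brownian motion (fBm) is commonly read from the slope of a logscale diagram, which plots the logarithmic energy of the wavelet coefficients against the level \citep{Flandrin1992,AbryVeitch1998}. For sampled paths the expected diagram is curved, and the fitted slope is biased. \citet{LakminiVidakovic2026} correct this bias by matching the observed diagram to its finite-sample expectation, in the spirit of indirect inference \citep{GourierouxMonfortRenault1993}. Their main theoretical result, Theorem~3 of their paper, gives existence, global uniqueness, consistency and a first-order representation for the solution.

Their proof has four steps. The first uses a subsequence argument to convert a regularity condition on shrinking neighborhoods of $H$ into one on a fixed neighborhood. The second tunes the radius against several constants and bounds the derivative of the estimating function there. The third applies the identification condition twice, to exclude distant roots and to prove consistency. The fourth extracts a shrinking neighborhood from consistency and estimates the derivative again, this time sharply.

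The general theory of estimating equations divides the work in a similar way. Existence by a change of sign goes back to \citet{Cramer1946}, and consistency is usually deduced from uniform convergence and a well-separated zero \citep[Theorem~5.9]{vanderVaart1998}. \citet{JacodSorensen2018} treat local existence, global uniqueness, rate and limit law in separate theorems. They use the contraction principle, noting that the scalar case is easier, and they assume that the derivative converges uniformly on a fixed neighborhood, which need not hold here. Local arguments on a ball where the derivative is nearly constant are given by \citet[Theorem~2.1]{Kuchibhotla2018} and, with a shrinking ball, by \citet[Section~13.3]{Cui2026}. Roots outside the ball then require a further argument. \citet[Theorem~2]{TeplitskyZimmerman2026} compare roots on deterministic sets and take localization in those sets as a hypothesis.

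\subsection{Contributions}

This note makes two contributions. The first is a proof of the theorem on the calibrated estimator (Theorem~\ref{thm:root}) that works on a single interval. Its radius is defined from the noise-free estimating function, so the interval captures all roots by construction. The radius is nonrandom and tends to zero, so the regularity condition applies exactly as stated. Identification is used once, and the derivative is estimated once. The sign change, the linearization and the use of a well-separated zero are the classical ideas cited above. What we add is the choice of interval that lets one argument replace the four steps. The expansion of the one-step update follows by substitution (Proposition~\ref{prop:onestep}).

The second contribution, independent of the first, is an elementary proof of the other central limit theorem of \citet[Theorem~1]{LakminiVidakovic2026}, which concerns their LEAF ordinate (Theorem~\ref{thm:var}). Concavity of the logarithm replaces the Glivenko--Cantelli theorem, and a calculation with the joint distribution function replaces the representation of \citet{Bahadur1966}.

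Section~\ref{sec:setup} defines the estimator. Sections~\ref{sec:cal} and~\ref{sec:leaf} state the results and describe the arguments, and Section~\ref{sec:disc} discusses their scope. The Appendix gives complete proofs, which use no result of the papers above.

%======================================================================
\section{Setting and the calibrated estimator}
\label{sec:setup}
%======================================================================

This section recalls the construction of \citet{LakminiVidakovic2026}, mostly in their notation. We describe the slope functional first and then the estimating equation.

\subsection{The slope functional}

A path of length $N$ yields a vector $\bY\in\mathbb R^K$ of logscale ordinates at $K\ge2$ fixed, distinct levels $\bj=(j_1,\dots,j_K)^\top$. The type of ordinate plays no role until Section~\ref{sec:leaf}. Let $\bmu_N(h)=\E_h\bY$ and $\bSigma_N(h)=\Cov_h\bY$ be the moments under exponent $h$. All probabilities below refer to the true exponent $H$.

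With $X=(\bone,\bj)$, $e_2=(0,1)^\top$ and $\bSigma$ positive definite, the generalized least squares (GLS) slope is given by the row vector
$$
q_{\bSigma}=e_2^\top(X^\top\bSigma^{-1}X)^{-1}X^\top\bSigma^{-1}.
$$
It is a smooth function of $\bSigma$, and direct substitution shows that
\begin{equation}
\label{eq:q}
q_{c\bSigma}=q_{\bSigma}\quad(c>0),
\qquad
q_{\bSigma}\bSigma q_{\bSigma}^\top=e_2^\top(X^\top\bSigma^{-1}X)^{-1}e_2 .
\end{equation}

\subsection{The estimating equation}

\begin{definition}[Calibrated estimator]
Put $q_N(h)=q_{\bSigma_N(h)}$ and
$$
G_N(h)=q_N(h)\{\bY-\bmu_N(h)\}.
$$
If $G_N$ has exactly one root in the parameter set $\mathcal H$, this root is $\HCAL$. Otherwise $\HCAL$ is assigned an arbitrary fixed value.
\end{definition}

The noise, the sensitivity and the oracle estimator are
$$
\beps_N=\bY-\bmu_N(H),
\qquad
s_N=\tfrac12q_N(H)\bmu_N'(H),
\qquad
\widehat H^{\mathrm{or}}=H+\tfrac12q_N(H)\beps_N .
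$$

%======================================================================
\section{Asymptotics of the calibrated estimator}
\label{sec:cal}
%======================================================================

This section states the main theorem, explains the interval used to prove it, and records the consequence for one-step updates. The hypotheses and conclusions are those of Theorem~3 and Proposition~7 of \citet{LakminiVidakovic2026}.

\subsection{Assumptions and the main theorem}

\begin{assumption}[Normal limit of the diagram]
\label{ass:clt}
For some sequence $a_N\downarrow0$ and some positive definite matrix $V(H)$, we have $a_N^{-1/2}\beps_N\Rightarrow N_K(0,V(H))$ and $a_N^{-1}\bSigma_N(H)\to V(H)$.
\end{assumption}

\begin{assumption}[Smoothness, identification and local regularity]
\label{ass:smooth}
The set $\mathcal H\subset(0,1)$ is compact, $H$ is an interior point of it, and the following hold once $N$ is large.
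\begin{enumerate}
\item[(i)] On $\mathcal H$, the maps $\bmu_N$ and $\bSigma_N$ are $C^1$, the derivatives $\bmu_N'$ and $q_N'$ are bounded uniformly in $h$ and $N$, and $a_N^{-1}\bSigma_N$ converges uniformly to a continuous, uniformly positive definite function $V$.
\item[(ii)] For each $\epsilon>0$,
$$
\liminf_{N\to\infty}\ \inf_{h\in\mathcal H,\ |h-H|\ge\epsilon}
\left|q_N(h)\{\bmu_N(H)-\bmu_N(h)\}\right|>0 .
$$
\item[(iii)] We have $\liminf_Ns_N>0$ and, whenever $\epsilon_N\to0$,
$$
\sup_{|h-H|\le\epsilon_N}\left|q_N(h)\bmu_N'(h)-2s_N\right|\to0 .
$$
\end{enumerate}
\end{assumption}

\begin{theorem}[Existence, uniqueness and expansion of the root]
\label{thm:root}
Suppose that Assumptions~\ref{ass:clt} and~\ref{ass:smooth} hold. Then the probability that $G_N$ has exactly one root in $\mathcal H$ tends to one, $\HCAL$ is consistent, and
$$
\HCAL-H=\frac{q_N(H)\beps_N}{2s_N}+o_p(a_N^{1/2}).
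$$
If $s_N\to s_\infty$, then
$$
a_N^{-1/2}(\HCAL-H)\Rightarrow N\left(0,\mathcal V_H/s_\infty^2\right),
\qquad
\mathcal V_H=\tfrac14e_2^\top\{X^\top V(H)^{-1}X\}^{-1}e_2 .
$$
If $s_N\to1$, then $\HCAL-\widehat H^{\mathrm{or}}=o_p(a_N^{1/2})$.
\end{theorem}

The proof (Appendix~\ref{app:proofs}) starts from the observation that $G_N$ differs from its mean by a term of order $a_N^{1/2}$. A root can therefore occur only where the mean is at most $a_N^{1/4}$ in absolute value. We take the smallest interval centered at $H$ that covers these points, and widen it by $a_N^{1/4}$ so that the noise is negligible at its endpoints. By (ii) the interval shrinks to $H$, and by (iii) the function $G_N$ is asymptotically a straight line on it. The rate at which it shrinks is never needed, and any exponent in $(0,\frac12)$ could replace $\frac14$.

\subsection{One-step updates}

The same interval contains, with probability tending to one, any preliminary estimator with the usual rate. The linear approximation of $G_N$ can thus be evaluated there as well.

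\begin{proposition}[Error of the one-step update]
\label{prop:onestep}
In the setting of Theorem~\ref{thm:root}, if $\widehat H_1-H=O_p(a_N^{1/2})$, then
$$
\widehat H_1+\tfrac12G_N(\widehat H_1)
=\widehat H^{\mathrm{or}}+(1-s_N)(\widehat H_1-H)+o_p(a_N^{1/2}).
$$
\end{proposition}

%======================================================================
\section{Asymptotics of the LEAF ordinate}
\label{sec:leaf}
%======================================================================

This section turns to the ordinate at a single level, with independent $N(0,\sigma^2)$ coefficients $d_1,\dots,d_n$. We recall the ordinate and its influence function from \citet{LakminiVidakovic2026} and then state their limit theorem. Throughout, $Z$ is standard normal, and $m_1$ and $f_1$ are the median and the density of $Z^2$.

\begin{definition}[LEAF ordinate]
Let $\widehat\sigma^2$ be the mean pilot $n^{-1}\sum_kd_k^2$ or the median pilot $\med_k(d_k^2)/m_1$. Set
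$$
Y(\lambda)=\frac1n\sum_{k=1}^n\log_2(d_k^2+\lambda\widehat\sigma^2)
\quad(0\le\lambda<\infty),
\qquad
Y(\infty)=\log_2\widehat\sigma^2 .
$$
\end{definition}

Let $\phi(z)=z^2-1$ for the mean pilot and $\phi(z)=(\frac12-\mathbf 1\{z^2\le m_1\})/\{m_1f_1(m_1)\}$ for the median pilot. Put $b(\lambda)=\E\log_2(Z^2+\lambda)$, $w(\lambda)=\E\{\lambda/(Z^2+\lambda)\}$, and
$$
\mathrm{IF}_\lambda(z)=\log_2(z^2+\lambda)-b(\lambda)+\frac{w(\lambda)}{\log2}\,\phi(z).
$$

\begin{theorem}[Normal limit of the ordinate]
\label{thm:var}
For either pilot and each fixed $\lambda\in(0,\infty)$,
$$
n^{1/2}\{Y(\lambda)-\log_2\sigma^2-b(\lambda)\}\Rightarrow N(0,v(\lambda)),
\qquad
v(\lambda)=\E\,\mathrm{IF}_\lambda(Z)^2 .
$$
With the mean pilot, the asymptotic variances of $Y(0)$ and $Y(\infty)$ are $v(0)=\pi^2/\{2(\log2)^2\}$ and $v(\infty)=2/(\log2)^2$.
\end{theorem}

The proof reduces the ordinate to a sample average plus a multiple of the pilot error, so only the joint limit law of these two terms is needed. Joint normality of a sample mean and a sample median is classical and goes back to Laplace; see \citet{Ferguson}. We derive the version needed here from the Chebyshev estimate used by \citet{Ghosh1971}.

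%======================================================================
\section{Discussion}
\label{sec:disc}
%======================================================================

The saving in Theorem~\ref{thm:root} comes from localizing before differentiating. A fixed neighborhood of $H$ is wide enough to hold all roots, but in general too wide for a sharp estimate of the derivative. A neighborhood that shrinks at a prescribed rate gives the sharp estimate, but condition (ii) carries no rate and does not by itself exclude roots outside it. An interval defined from the noise-free estimating function has both properties.

Apart from the formula for the variance, the proof uses the GLS form of the weights only to see that they are smooth, bounded and convergent at $H$. It therefore also covers mean-only calibration with a fixed slope vector $q$, provided (ii) and (iii) hold with $q$ in place of $q_N$. The limiting variance is then $qV(H)q^\top/(4s_\infty^2)$. As in the original theorem, Assumptions~\ref{ass:clt} and~\ref{ass:smooth} are hypotheses. Checking them for a particular wavelet and ordinate is a separate problem, which we do not address.

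\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{Proof of Theorem~\ref{thm:root}.}
Let $N$ be large. Assumption~\ref{ass:clt} gives $\beps_N=O_p(a_N^{1/2})$. By (i), the matrices $a_N^{-1}\bSigma_N(h)$ stay in a compact set of positive definite matrices. Hence, by \eqref{eq:q} and (i), one constant $C$ bounds $\|q_N\|$, $\|q_N'\|$ and $\|\bmu_N'\|$ on $\mathcal H$. Define the nonrandom set and radius
$$
S_N=\left\{h\in\mathcal H:\left|q_N(h)\{\bmu_N(H)-\bmu_N(h)\}\right|\le a_N^{1/4}\right\},
\qquad
\delta_N=a_N^{1/4}+\sup_{h\in S_N}|h-H|,
$$
and let $I_N=[H-\delta_N,H+\delta_N]$. For each $\epsilon>0$, (ii) gives $H\in S_N\subset(H-\epsilon,H+\epsilon)$ eventually. Thus $\delta_N\to0$, and $I_N\subset\mathcal H$ for large $N$. At a root $h\in\mathcal H$ of $G_N$, the absolute value in the definition of $S_N$ equals $|q_N(h)\beps_N|\le C\|\beps_N\|=o_p(a_N^{1/4})$. So, with probability tending to one, all roots lie in $S_N\subset I_N$.

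On $I_N$ we have $\|\bY-\bmu_N(h)\|\le\|\beps_N\|+C\delta_N=o_p(1)$. Applying (iii) with $\epsilon_N=\delta_N$, and then integrating from $H$ to $h$, we obtain
\begin{align}
G_N'(h)&=q_N'(h)\{\bY-\bmu_N(h)\}-q_N(h)\bmu_N'(h)=-2s_N+o_p(1),
\label{eq:slope}\\
G_N(h)&=q_N(H)\beps_N-\{2s_N+o_p(1)\}(h-H),
\label{eq:line}
\end{align}
where both $o_p(1)$ terms are uniform over $h\in I_N$. Since $\delta_N\ge a_N^{1/4}$, \eqref{eq:line} gives $G_N(H\pm\delta_N)/\delta_N=\mp2s_N+o_p(1)$. As $\liminf_Ns_N>0$, it follows that, with probability tending to one, $G_N$ changes sign on $I_N$ and, by \eqref{eq:slope}, is strictly decreasing there. It then has exactly one root in $I_N$, and hence in $\mathcal H$. Setting $h=\HCAL$ in \eqref{eq:line} yields
$$
\HCAL-H=\frac{q_N(H)\beps_N}{2s_N+o_p(1)}=\frac{q_N(H)\beps_N}{2s_N}+o_p(a_N^{1/2}).
$$
This is the representation. It implies consistency and, when $s_N\to1$, equivalence to the oracle. Finally, \eqref{eq:q} gives $q_N(H)\to q_{V(H)}$ and $q_{V(H)}V(H)q_{V(H)}^\top=4\mathcal V_H$, so the normal limit follows from Assumption~\ref{ass:clt} by Slutsky's lemma. \qed

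\paragraph{Proof of Proposition~\ref{prop:onestep}.}
Since $\delta_N\ge a_N^{1/4}$, we have $P(\widehat H_1\in I_N)\to1$. Set $h=\widehat H_1$ in \eqref{eq:line}. \qed

\paragraph{Proof of Theorem~\ref{thm:var}.}
Put $Z_k=d_k/\sigma$, $\eta=\widehat\sigma^2/\sigma^2-1$, and
$$
A_n=n^{-1/2}\sum_k\{\log_2(Z_k^2+\lambda)-b(\lambda)\},
\qquad
B_n=n^{-1/2}\sum_k\phi(Z_k).
$$
The summands are centered and have finite, positive variances, so $(A_n,B_n)\Rightarrow(A,B)$, a Gaussian pair with continuous marginals. We claim that $(A_n,n^{1/2}\eta)$ has the same limit.

For the mean pilot, $n^{1/2}\eta=B_n$. For the median pilot, fix $t\in\mathbb R$, let $x_n=m_1(1+tn^{-1/2})$, and let $F_n$ be the empirical distribution function of the $Z_k^2$. The variable $n^{1/2}\{F_n(x_n)-F_n(m_1)\}$ is, up to sign, a scaled binomial count. Its mean tends to $tm_1f_1(m_1)$ and its variance is $O(n^{-1/2})$. Chebyshev's inequality gives
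$$
R_n:=\frac{n^{1/2}\{F_n(x_n)-\frac12\}}{m_1f_1(m_1)}=t-B_n+o_p(1).
$$
The event $n^{1/2}\eta\le t$ says that $\med_k(Z_k^2)\le x_n$. It contains $\{R_n>0\}$ and is contained in $\{R_n\ge0\}$. Therefore $P(A_n\le u,\ n^{1/2}\eta\le t)\to P(A\le u,\ B\le t)$ for all $u$ and $t$, which proves the claim. In particular $\eta=O_p(n^{-1/2})$.

Now let $W_k=\lambda/(Z_k^2+\lambda)\in(0,1]$. Then $d_k^2+\lambda\widehat\sigma^2=\sigma^2(Z_k^2+\lambda)(1+\eta W_k)$, and concavity of the logarithm gives
$$
W_k\log(1+\eta)\le\log(1+\eta W_k)\le W_k\,\eta .
$$
By the law of large numbers, the averages over $k$ of both bounds equal $w(\lambda)\eta+o_p(n^{-1/2})$. Hence
$$
n^{1/2}\{Y(\lambda)-\log_2\sigma^2-b(\lambda)\}
=A_n+\frac{w(\lambda)}{\log2}\,n^{1/2}\eta+o_p(1)
\Rightarrow A+\frac{w(\lambda)}{\log2}\,B\sim N(0,v(\lambda)).
$$

For the endpoints, $Y(\infty)-\log_2\sigma^2=\log_2(1+\eta)$ and $\Var Z^2=2$ give $v(\infty)$. The difference $Y(0)-\log_2\sigma^2$ is an average of independent copies of $\log_2Z^2$. From $\E|Z|^{2u}=2^u\Gamma(\frac12+u)/\Gamma(\frac12)$ we get $\Var\log Z^2=(\log\Gamma)''(\frac12)=\pi^2/2$, which gives $v(0)$. \qed

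\end{document}
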